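\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tX}{\tilde X}

\title{\textbf{Testing Power of Smoothed Support Vector Machines in High Dimensions: A Distribution-Free Comparison with the Hinge Loss}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Inference for high-dimensional support vector machines (SVMs) is commonly based on a hinge loss convolved with a kernel. We ask whether this smoothing can make a relevant feature harder to detect. The tested feature follows a linear location model, and the distribution of the label and the other features is left unspecified. We show that offline and online tests have the same local power, which is determined by the effective sample size of the SVM weights. We then prove a theorem of Chernoff--Savage type. Among symmetric unimodal kernels $K$, smoothing never loses power, for any distribution and any bandwidth, if and only if $K(0)$ times the radius of the support of $K$ is at most one. The uniform, Epanechnikov and biweight kernels meet this condition. The Gaussian kernel does not: its worst-case efficiency relative to the hinge loss is zero, and we find the sharp transition at which the loss appears. The uniform kernel is the only one for which a larger bandwidth never lowers the power.
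\end{abstract}

\section{Introduction}

Linear support vector machines (SVMs) are used to classify, and also to decide which of many features enter the decision boundary. The kink of the hinge loss complicates both computation and inference. A standard remedy is to convolve the loss with a kernel \citep{wang,rybak}. Recently, \citet{zhou} combined a Gaussian kernel with the debiased Lasso to assess the significance of single features, for both offline and streaming data.

In that theory, smoothing is an approximation error to be kept small, and all admissible kernels are treated alike. This leaves open what smoothing does to the power of the significance test. For a median, there can be no general guarantee. The efficacy of the sign test depends on the density at the median, so a narrow spike in that density makes any fixed amount of smoothing arbitrarily inefficient. One might expect the same of an SVM whose features concentrate near the margin.

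We show that the SVM behaves differently, and that the answer depends on the kernel. We work in a location model for the tested feature which contains both the Gaussian discriminant model and naive Bayes models. There are three contributions.

First, we compute the local power of offline and online SVM tests in high dimensions. The density at the margin cancels, and the power depends on the loss through one number $\cE_h\in(0,1]$, where $h$ is the bandwidth. For the hinge loss, this number equals the minimum hinge risk. The online test has the same power as the offline test for any number of batches.

Second, we characterize the differentiable, nonincreasing convex losses that are at least as powerful as the hinge loss for every distribution. A symmetric unimodal kernel on $[-1,1]$ gives such a loss whenever $h\le1$. It does so for all $h$ exactly when $K(0)\le1$. A kernel with unbounded support never does.

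Third, we analyze the Gaussian and uniform kernels in detail. Suppose that $h\to0$ and that the hinge risk is at least $\exp\{-x^2/(2h^2)\}$. The worst-case relative efficiency of the Gaussian kernel then tends to $1$ if $x\le1$, and to $4x/(1+x)^2$ if $x>1$. For the uniform kernel, and for no other, the power is nondecreasing in $h$ under every distribution.

\subsection{Related literature}

\citet{koo} derived a Bahadur representation of the linear SVM, and \citet{rybak} developed inference for its smoothed version. High-dimensional procedures were given by \citet{liang} and \citet{zhou}. These papers establish the validity of inference in models more general than ours. Our question is the comparison of power across losses.

Earlier comparisons of losses concern particular distributions. For normal classes, \citet{efron} compared logistic regression with discriminant analysis, and \citet{lee} extended the comparison to SVMs and boosting. For Gaussian and related mixtures in the proportional regime, \citet{mai} expressed the classification error through the first two moments of the dual weights and proved that the square loss is optimal. The same moment ratio appears here. For quantile regression, \citet{fernandes} found a variance reduction of order $h$ under a fixed smooth distribution. Distribution-free efficiency bounds are classical for rank tests \citep{hodges,chernoff}. We are not aware of such a bound for smoothed SVMs.

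Our test statistic is assembled from known ideas. It is a decorrelated score \citep{ning}, and also a residual balancing statistic \citep{athey}. \citet{tarr} interpreted SVM dual variables as balancing weights and related them to effective sample size. \citet{shah} used optimality conditions to control the bias of a test when only one of two regressions is well specified. Our online weights come from the exponentiated gradient method \citep{kivinen} and its potential analysis \citep{cesa}. A different way to remove limits on the number of batches, for the renewable Lasso, is due to \citet{gao}.

\subsection{Organization of the paper}

Section~\ref{sec:method} sets up the testing problem and the offline and online tests. Section~\ref{sec:theory} gives their power and the comparison theorems. Section~\ref{sec:disc} discusses the scope of the results. The proofs are in Appendix~\ref{app}.

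\subsection{Notations}

We write $t_+=\max(t,0)$, $I(\cdot)$ for an indicator, $\|\cdot\|_q$ for the $l_q$ norm and $\partial$ for the subdifferential. The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $c$ and $C$ denote positive constants that do not depend on $n$. The effective sample fraction of a random weight $a\ge0$ is
\[
\cE(a)=(Ea)^2/E(a^2).
\]

\section{Methodology}\label{sec:method}

\subsection{Smoothed SVM weights and the testing problem}

Let $Y\in\{-1,1\}$ be the label, $V\in\mathbb R$ the feature under test, and $X\in\mathbb R^p$ the other features. Put $\tX=(1,X^\top)^\top$, $Z=Y\tX$ and $d=p+1$. By a \emph{law} we mean a distribution of $(X,Y)$ with $E\|X\|_2<\infty$ and overlapping classes, in the sense that $P(Z^\top\beta<0)>0$ for every $\beta\ne0$.

By a \emph{kernel} we mean a symmetric probability density $K$ with a finite first moment that is nonincreasing on $[0,\infty)$, positive and continuous on $(-\rho,\rho)$, and zero outside $[-\rho,\rho]$. A change of scale is absorbed by the bandwidth, so we take $\rho=1$ or $\rho=\infty$. Let $\cK$ be its distribution function. For $h>0$, the smoothed hinge loss and its negative derivative are
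\[
l_h(t)=\int(1-t-hu)_+K(u)\,du,\qquad w_h(t)=-l_h'(t)=\cK\{(1-t)/h\}.
\]
For the hinge loss we put $l_0(t)=(1-t)_+$ and $w_0(t)=I(t<1)$.

Since $l_h\ge l_0$, overlap makes the risk $L_h(\beta)=El_h(Z^\top\beta)$ coercive. Let $\beta_h$ be a minimizer, and define
\[
T_h=Z^\top\beta_h,\qquad \alpha_h=w_h(T_h),\qquad \cE_h=\cE(\alpha_h),\qquad R=\min_\beta L_0(\beta).
\]
For $h>0$, the weight $\alpha_h$ does not depend on the choice of minimizer; see Appendix~\ref{app:aux}. We call a law \emph{regular} if $\beta_0$ can be chosen with $P(T_0=1)=0$. We use $\alpha_0$ and $\cE_0$ only for such a choice. The first-order condition is
\begin{equation}\label{eq:balance}
E(\alpha_hZ)=0,
\end{equation}
and overlap gives $E\alpha_h>0$. At $h=0$, equation \eqref{eq:balance} gives $R=E\{\alpha_0(1-T_0)\}=E\alpha_0$. As $\alpha_0$ is an indicator,
\begin{equation}\label{eq:hinge}
\cE_0=R.
\end{equation}

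The tested feature follows the location model
\begin{equation}\label{eq:model}
V=\tau Y+\gamma^\top\tX+\varepsilon,\qquad E(\varepsilon\mid X,Y)=0.
\end{equation}
This holds for every feature when the classes are normal with a common covariance, as in the simulations of \citet{zhou}. It also holds whenever $V$ is independent of $X$ given $Y$. It places no restriction on the law of $(X,Y)$.

In this model all bandwidths test the same hypothesis. By \eqref{eq:balance} and \eqref{eq:model}, the risk $El_h(Z^\top\beta+bYV)$ of the SVM that includes $V$ has gradient $(0,-\tau E\alpha_h)$ at $(\beta,b)=(\beta_h,0)$. If $\tau=0$, this point is a minimizer. If $\tau\ne0$, convexity shows that every minimizer has $b\tau>0$. Thus the hypothesis that $V$ has SVM coefficient zero is $H_0:\tau=0$.

\subsection{Test for the offline dataset}

Let $(Y_i,X_i,V_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,V)$. We fit the SVM without $V$, penalizing the intercept as well for simplicity:
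\begin{equation}\label{eq:lasso}
\widehat\beta\in\arg\min_\beta\Big\{\frac1n\sum_{i=1}^nl_h(Z_i^\top\beta)+\lambda\|\beta\|_1\Big\}.
\end{equation}
The optimality conditions provide weights $\widehat\alpha_i\in-\partial l_h(Z_i^\top\widehat\beta)$, computed from $Z_1,\dots,Z_n$ alone, such that
\begin{equation}\label{eq:kkt}
\frac1n\sum_{i=1}^n\widehat\alpha_iZ_i\in\lambda\,\partial\|\widehat\beta\|_1 .
\end{equation}
For $h>0$ they are $\widehat\alpha_i=w_h(Z_i^\top\widehat\beta)$.

Let $\widehat\gamma$ and $\widehat\sigma^2$ estimate $\gamma$ and the variance of $\varepsilon$, for example by a Lasso regression of $V$ on $(Y,\tX)$. Define
\begin{equation}\label{eq:stat}
\widehat\tau=\frac{\sum_i\widehat\alpha_iY_i(V_i-\widehat\gamma^\top\tX_i)}{\sum_i\widehat\alpha_i},\qquad
\widehat\cE=\frac{(\sum_i\widehat\alpha_i)^2}{n\sum_i\widehat\alpha_i^2},\qquad
U=\frac{(n\widehat\cE)^{1/2}\,\widehat\tau}{\widehat\sigma}.
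\end{equation}
We reject $H_0$ when $|U|$ exceeds a normal quantile $z$. Corollary~\ref{cor:wald} relates $U$ to the debiased Wald statistic.

\subsection{Test for the online streaming data}

For streaming data we change only the weights. Fix a radius $B>0$ and put $\eta_i=\min[1,\{\log(2d)/i\}^{1/2}]$. Starting from $S_0=0\in\mathbb R^d$, observation $i$ is processed as follows.
\begin{enumerate}
\item Set $\widehat\beta_{i,k}=2B\sinh(\eta_iS_{i-1,k})\big/\sum_{j=1}^d\cosh(\eta_iS_{i-1,j})$ for $k=1,\dots,d$.
\item Set $\widehat\alpha_i=w_h(Z_i^\top\widehat\beta_i)$ and $S_i=S_{i-1}+\widehat\alpha_iZ_i$.
\item Update the sums of $\widehat\alpha_i$, $\widehat\alpha_i^2$ and $\widehat\alpha_iY_iV_i$, and the Gram matrix of $(Y,\tX,V)$.
\end{enumerate}
The Gram matrix determines the Lasso estimates $\widehat\gamma$ and $\widehat\sigma$, so these summaries determine \eqref{eq:stat}. The result does not depend on how the stream is divided into batches.

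\section{Theoretical properties}\label{sec:theory}

\subsection{Power of the offline and online tests}

In this subsection the kernel is fixed, while the distribution, $p$, $h$ and $B$ may depend on $n$. We take $\lambda=C_0\{\log(pn)/n\}^{1/2}$ for a sufficiently large constant $C_0$.

\begin{assumption}\label{a:model}
Model \eqref{eq:model} holds with $E\varepsilon^4\le C$ and $E|E(\varepsilon^2\mid X,Y)-\sigma^2|\to0$ for a constant $\sigma>0$.
\end{assumption}

\begin{assumption}\label{a:design}
$\max_kE\exp(X_k^2/C)\le2$, $R\ge c$, $h\le C$ and $\log p=o(n)$.
\end{assumption}

\begin{assumption}\label{a:sparse}
Some $\bar\beta$ satisfies $\|\bar\beta\|_1\le B$ and $L_h(\bar\beta)\le L_h(\beta_h)+B\lambda$. Moreover, either (i) $h>0$ and $B\lambda=o(h)$, or (ii) $h=0$, the law is regular, $B\lambda\to0$, and $P(|1-Z^\top\bar\beta|\le\delta)\le C\delta$ for all $\delta>0$.
\end{assumption}

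\begin{assumption}\label{a:gamma}
$\|\widehat\gamma-\gamma\|_1\{\log(pn)\}^{1/2}=o_p(1)$ and $\widehat\sigma=\sigma+o_p(1)$.
\end{assumption}

Assumption~\ref{a:model} asks for asymptotic homoscedasticity, which allows discrete features under local alternatives. Assumption~\ref{a:sparse}(i) requires neither a density nor a lower bound on the Hessian. For fixed $h$, it holds with $\bar\beta=\beta_h$ when $\lambda\|\beta_h\|_1\to0$.

It also covers the shrinking bandwidth of \citet{zhou}. In their setting $\beta_0$ is $s$-sparse, $\|\beta_0\|_2\le C$, $T_0$ has a bounded density, and $K$ has a finite variance. Then $L_h(\beta_0)-L_h(\beta_h)\le L_h(\beta_0)-L_0(\beta_0)\le Ch^2$. For $h\asymp\{s\log(pn)/n\}^{1/4}$, we may take $\bar\beta=\beta_0$ and $B\asymp\sqrt s$, provided that $s\log(pn)=o(n)$. Their normal limit, in a more general model, requires $s^9(\log p)^{11}=o(n)$.

Assumption~\ref{a:gamma} holds for the Lasso when $(1+\|\gamma\|_0)\log(pn)=o(\sqrt n)$, under sub-Gaussian errors and a restricted eigenvalue condition \citep{bickel}. Sparsity of $\gamma$ is the same as sparsity of one column of the inverse Hessian, as the proof of Corollary~\ref{cor:wald} shows.

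\begin{theorem}\label{thm:power}
Under Assumptions~\ref{a:model}--\ref{a:gamma}, for both the offline and the online weights, $\widehat\cE=\cE_h+o_p(1)$ and
\begin{equation}\label{eq:linear}
\frac{(n\widehat\cE)^{1/2}(\widehat\tau-\tau)}{\widehat\sigma}
=\frac{\sum_iw_h(Z_i^\top\beta_h)Y_i\varepsilon_i}{\sigma(nE\alpha_h^2)^{1/2}}+o_p(1)\xrightarrow{d}N(0,1).
\end{equation}
In particular, if $\sqrt n\,\tau/\sigma\to\theta\in\mathbb R$, then
\[
P(|U|>z)=\Phi(-z+\theta\cE_h^{1/2})+\Phi(-z-\theta\cE_h^{1/2})+o(1).
\]
\end{theorem}

By Theorem~\ref{thm:power} and \eqref{eq:hinge}, the Pitman efficiency of the smoothed test relative to the hinge test is $\cE_h/R$.

The same ratio applies to debiased Wald tests. Let $\bar X=(\tX^\top,V)^\top$, and let $\beta'$ be either $\beta_h$ or $\bar\beta$. The population Hessian at $(\beta',0)$ is
\[
H=E\big[h^{-1}K\{(1-Z^\top\beta')/h\}\bar X\bar X^\top\big].
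\]
For the hinge loss, $H$ is the limit of this matrix as $h\downarrow0$ with $\beta'$ fixed.

\begin{corollary}\label{cor:wald}
Let Assumptions~\ref{a:model}--\ref{a:gamma} hold with $\tau=0$. Suppose that $H$ is invertible, and let $\Theta$ be the last column of $H^{-1}$. If a statistic $W$ has the Bahadur representation
\[
W=\frac{\sum_iw_h(Z_i^\top\beta')Y_i\Theta^\top\bar X_i}{[nE\{w_h(Z^\top\beta')^2(\Theta^\top\bar X)^2\}]^{1/2}}+o_p(1),
\]
then $W-U=o_p(1)$, both under $H_0$ and under every contiguous alternative.
\end{corollary}

The displayed representation is the studentized form of those in \citet{koo} and in Theorem~3.3 of \citet{zhou}.

\subsection{Comparison with the hinge loss}

The remaining results hold without Assumptions~\ref{a:model}--\ref{a:gamma}. We begin with any differentiable, nonincreasing convex loss $l$ with $l'(0)<0$. Its normalized weight function $v=l'/l'(0)$ is continuous, nonnegative and nonincreasing, with $v(0)=1$.

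We say that $l$ \emph{dominates the hinge loss} if $\cE\{v(Z^\top\beta)\}\ge R$ for every law, in every dimension, and for every $\beta$ with $E\{v(Z^\top\beta)Z\}=0$ and $Ev(Z^\top\beta)^2<\infty$. Define
\[
c_-(v)=\sup_{t\ne0}\frac{1-v(t)}{t},\qquad c_+(v)=\inf_{t>0:\ v(t)>0}\frac{2-v(t)}{t}.
\]

\begin{theorem}\label{thm:criterion}
The loss $l$ dominates the hinge loss if and only if $c_-(v)\le c_+(v)$.
\end{theorem}

Theorem~\ref{thm:criterion} reduces a comparison over all distributions to a condition on one function of one variable. The two losses may fit entirely different hyperplanes. The squared hinge loss passes, with $c_-=1$ and $c_+=2$. The logistic and exponential losses fail, since $c_+=0$. For smoothed hinge losses we obtain the following answer.

\begin{theorem}\label{thm:kernel}
Let $K$ be a kernel.
\begin{enumerate}
\item[(i)] If $\rho=1$ and $0<h\le1$, then every law satisfies
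\[
\cE_h\ge R+(1-h)E\{\alpha_h(1-\alpha_h)\}.
\]
\item[(ii)] The inequality $\cE_h\ge\cE_0$ holds for every regular law and every $h>0$ if and only if $\rho=1$ and $K(0)\le1$.
\item[(iii)] If $\rho=\infty$, then for every $h>0$ the infimum of $\cE_h/\cE_0$ over regular laws is $0$.
\item[(iv)] For every $h>0$, the supremum of $\cE_h/\cE_0$ over regular laws is $\infty$.
\end{enumerate}
\end{theorem}

For $h<1$, part (i) gives a strict gain as soon as $P(|1-T_h|<h)>0$. The uniform, Epanechnikov, biweight and triangular kernels have $K(0)=1/2$, $3/4$, $15/16$ and $1$, so they never lose power. The triweight kernel has $K(0)=35/32$ and can lose power at large bandwidths. The Gaussian, logistic and Laplace kernels fall under part (iii). Each counterexample has a single feature $X$, whose class densities are finite mixtures of normal densities.

\subsection{Properties of the Gaussian and uniform kernels}

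Since the Gaussian kernel is the usual choice, we next determine when its loss of power is substantial. For $0<r<1$, let $e(h,r)$ be the infimum of $\cE_h/\cE_0$ over regular laws with $R\ge r$.

\begin{theorem}\label{thm:gauss}
Let $K=\phi$. For every law and all $h,x>0$,
\begin{equation}\label{eq:gauss}
\cE_h\ge\frac{4x}{(1+x)^2}\Big(R-1.1\,h\,e^{-x^2/(2h^2)}\Big).
\end{equation}
If $h\to0$ and $h\{2\log(1/r)\}^{1/2}\to x\in[0,\infty)$, then
\[
e(h,r)\to\begin{cases}1,&x\le1,\\ 4x/(1+x)^2,&x>1.\end{cases}
\]
\end{theorem}

For small $h$, Gaussian smoothing can therefore lose a fixed fraction of efficiency only when the classes are nearly separable. The threshold for the hinge risk is $e^{-1/(2h^2)}$ on the logarithmic scale. The simulations of \citet{zhou} use offline bandwidths below $0.4$, for which \eqref{eq:gauss} with $x=1$ gives $\cE_h\ge R-0.02$ under every law.

Dominance compares each bandwidth with $h=0$. One can ask for the stronger property that more smoothing is never worse.

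\begin{theorem}\label{thm:uniform}
The map $h\mapsto\cE_h$ is nondecreasing on $(0,\infty)$ for every regular law if and only if $K$ is the uniform kernel.
\end{theorem}

The uniform kernel produces a Huberized hinge loss. Its monotonicity also holds sample by sample, with no condition on $p/n$ beyond overlap.

\begin{corollary}\label{cor:finite}
Take the uniform kernel and $\lambda=0$ in \eqref{eq:lasso}. Let \eqref{eq:model} hold with $\varepsilon\sim N(0,\sigma^2)$ independent of $(X,Y)$. Condition on any sample $(X_i,Y_i)_{i\le n}$ whose empirical distribution has overlapping classes. Then $\widehat\tau\sim N\{\tau,\sigma^2/(n\widehat\cE)\}$, and this variance is nonincreasing in $h\in[0,\infty)$.
\end{corollary}

\section{Discussion}\label{sec:disc}

For significance testing under \eqref{eq:model}, the choice of kernel has a first-order effect, and the bandwidth need not tend to zero. Replacing the Gaussian kernel by the uniform or Epanechnikov kernel guarantees at least the power of the hinge test, offline and online.

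The guarantee concerns homoscedastic location alternatives. Some restriction on alternatives is necessary. If the shift $\tau Y$ were replaced by $\tau\alpha_0Y$, the efficacy of a balanced weight $a$ would be $\{E(a\alpha_0)\}^2/Ea^2$, which is largest at $a=\alpha_0$. Our results also do not give intervals for a nonzero coefficient of the unsmoothed SVM, for which smoothing bias matters.

Finally, we have compared SVM tests with each other and have not claimed that they are optimal. By \eqref{eq:balance} and the Cauchy--Schwarz inequality, $\cE_h\le\inf_\beta E(1-Z^\top\beta)_+^2$. For a dominating kernel, $\cE_h$ thus lies between the minimum hinge risk and the minimum squared hinge risk.

\appendix
\section{Proofs}\label{app}

\subsection{Auxiliary results}\label{app:aux}

For $a\in-\partial l_h(u)$, put $G(t;u,a)=l_h(t)-l_h(u)+a(t-u)\ge0$. Then, for every $\delta>0$,
\begin{equation}\label{eq:bregman}
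\{w_h(t)-a\}^2\le
\begin{cases}2K(0)\,G(t;u,a)/h,&h>0,\\ I(|1-t|\le\delta)+G(t;u,a)/\delta,&h=0.\end{cases}
\end{equation}
The first case is the standard inequality for a convex function whose derivative is Lipschitz, here with constant $K(0)/h$. In the second case $l_0(u)=a(1-u)$, so $G(t;u,a)=|1-t|\,|w_0(t)-a|$. By \eqref{eq:balance},
\begin{equation}\label{eq:excess}
EG(Z^\top\beta;T_h,\alpha_h)=L_h(\beta)-L_h(\beta_h).
\end{equation}
Together, \eqref{eq:bregman} and \eqref{eq:excess} show that all minimizers give the same $\alpha_h$ when $h>0$.

Let $\mathcal A=\{a:0\le a\le1,\ E(aZ)=0\}$. Since $(1-Z^\top\beta)_+\ge a(1-Z^\top\beta)$,
\begin{equation}\label{eq:dual}
R\ge Ea\qquad\text{for all }a\in\mathcal A.
\end{equation}

\begin{lemma}\label{lem:master}
For $h,x>0$, put $\Delta_h(x)=\sup_{u\ge0}\cK(-u)\{hu-x\cK(u)\}_+$. Every law satisfies
\[
R-\Delta_h(x)\le E\alpha_h+xE\{\alpha_h(1-\alpha_h)\}\le\frac{(1+x)^2}{4x}\,\cE_h .
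\]
\end{lemma}

\begin{proof}
With $u=|1-t|/h$, symmetry of $K$ gives
\[
(1-t)_+=w_h(t)(1-t)+hu\cK(-u),\qquad w_h(t)\{1-w_h(t)\}=\cK(u)\cK(-u).
\]
Hence $(1-T_h)_+\le\alpha_h(1-T_h)+x\alpha_h(1-\alpha_h)+\Delta_h(x)$. Take expectations, and use $R\le E(1-T_h)_+$ and $E(\alpha_hT_h)=0$. The second inequality is $(1+x)A-xQ\le(1+x)^2A^2/(4xQ)$ with $A=E\alpha_h$ and $Q=E\alpha_h^2$.
\end{proof}

All counterexamples have the following form. Let $T$ be an integrable variable taking both signs, let $Y$ be an independent symmetric sign, and put $X=YT$. Then $Z=(Y,T)^\top$ and the classes overlap. We call this the law \emph{generated by} $T$. For any function $f$, the equation $E\{f(T)Z\}=0$ reduces to $E\{f(T)T\}=0$. In particular, if $h>0$ and $E\{w_h(T)T\}=0$, we may take $T_h=T$. We specify $T$ by unnormalized point masses, and write $\Lambda$ for their total.

\begin{lemma}\label{lem:approx}
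Let $N$ be standard normal and independent of $T$. The law generated by $T+\delta N$ is regular for every $\delta>0$. As $\delta\downarrow0$, its values of $R$ and of $\cE_h$, for each $h>0$, converge to those of the law generated by $T$.
\end{lemma}

\begin{proof}
A hinge minimizer with nonzero slope has a margin with a density. If a minimizer has zero slope, its risk is at least $1$, so $\beta=0$ is also a minimizer. In both cases the law is regular.

For $h\ge0$, the perturbed risk differs from $L_h(\beta)$ by at most $\delta\|\beta\|_2$, and overlap gives $L_h(\beta)\ge c\|\beta\|_2$. Hence the perturbed minimizers are bounded, their limit points minimize $L_h$, and the minimum values converge. For $h>0$, bounded convergence and the uniqueness of $\alpha_h$ give the convergence of $\cE_h$.
\end{proof}

By Lemma~\ref{lem:approx}, strict inequalities proved for point masses carry over to regular laws. We use this below without further comment.

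\subsection{Proofs of Theorem~\ref{thm:power} and Corollary~\ref{cor:wald}}

Write $T_i=Z_i^\top\beta_h$, $\alpha_i=w_h(T_i)$ and $\bar T_i=Z_i^\top\bar\beta$. Let $\widehat T_i$ be $Z_i^\top\widehat\beta$ in the offline case and $Z_i^\top\widehat\beta_i$ in the online case. In both cases put $S_n=\sum_i\widehat\alpha_iZ_i$.

\begin{lemma}\label{lem:weights}
Under Assumptions~\ref{a:design} and \ref{a:sparse}, both sets of weights satisfy $\|S_n\|_\infty=O_p(n\lambda)$ and $n^{-1}\sum_i(\widehat\alpha_i-\alpha_i)^2=o_p(1)$.
\end{lemma}

\begin{proof}
Put $G_i=G(\bar T_i;T_i,\alpha_i)$ and $\widehat G_i=G(\bar T_i;\widehat T_i,\widehat\alpha_i)$. Since $l_h(\widehat T_i)\ge l_h(T_i)-\alpha_i(\widehat T_i-T_i)$,
\begin{equation}\label{eq:three}
\widehat G_i\le G_i+(\alpha_i-\widehat\alpha_i)(\widehat T_i-\bar T_i).
\end{equation}
By \eqref{eq:excess} and Markov's inequality, $\sum_iG_i=O_p(nB\lambda)$. We show that $\sum_i\widehat G_i$ has the same order.

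\emph{Offline weights.} Equation \eqref{eq:kkt} gives $\|S_n\|_\infty\le n\lambda$ and $S_n^\top\widehat\beta=n\lambda\|\widehat\beta\|_1$. The coordinates of $\xi=\sum_i\alpha_iZ_i$ are sums of independent centered sub-Gaussian variables. A union bound gives $\|\xi\|_\infty\le n\lambda$ with probability tending to one. On this event, the last terms in \eqref{eq:three} sum to
\[
(\xi-S_n)^\top(\widehat\beta-\bar\beta)\le(\|\xi\|_\infty-n\lambda)\|\widehat\beta\|_1+2n\lambda\|\bar\beta\|_1\le2nB\lambda .
\]

\emph{Online weights.} Let $\Psi_\eta(S)=\eta^{-1}\log\{d^{-1}\sum_k\cosh(\eta S_k)\}$, so that $\widehat\beta_i=2B\nabla\Psi_{\eta_i}(S_{i-1})$ and $\|\widehat\beta_i\|_1\le2B$. By the power mean inequality, $\Psi_\eta(S)$ is nondecreasing in $\eta$. Also $\Psi_\eta(S)\ge\|S\|_\infty-\log(2d)/\eta$. The inequalities $\log y\le y-1$ and $e^y\le1+y+y^2e^{|y|}$ give
\[
\Psi_{\eta_i}(S_i)-\Psi_{\eta_i}(S_{i-1})\le\frac{\widehat\alpha_i\widehat T_i}{2B}+\eta_i\sum_kq_{ik}Z_{ik}^2e^{|Z_{ik}|},
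\]
where $q_{ik}\propto\cosh(\eta_iS_{i-1,k})$ is a probability vector determined by earlier observations. The last term has expectation at most $C\eta_i$. Both $\sum_{i\le n}\eta_i$ and $\log(2d)/\eta_n$ are $O(n\lambda)$. Since $\eta_i$ is nonincreasing, summation yields
\[
2B\|S_n\|_\infty\le\sum_i\widehat\alpha_i\widehat T_i+O_p(nB\lambda).
\]
Next, $\sum_i\widehat\alpha_i\bar T_i\le B\|S_n\|_\infty$. By \eqref{eq:balance}, $\sum_i\alpha_i(\widehat T_i-\bar T_i)$ is a martingale, with variance at most $CnB^2$. Substituting these three facts into \eqref{eq:three} gives
\[
\sum_i\widehat G_i+B\|S_n\|_\infty=O_p(nB\lambda).
\]

In both cases, apply \eqref{eq:bregman} at $t=\bar T_i$, with $\delta=(B\lambda)^{1/2}$ if $h=0$. By Assumption~\ref{a:sparse}, the averages of $\{w_h(\bar T_i)-\alpha_i\}^2$ and of $\{w_h(\bar T_i)-\widehat\alpha_i\}^2$ are $o_p(1)$. The triangle inequality completes the proof.
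\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
For $h\le C$ we have $\Delta_h(x)\le C\sup_{u>x/(2C)}u\cK(-u)$, which tends to zero as $x\to\infty$. Lemma~\ref{lem:master} with a large fixed $x$ and the bound $R\ge c$ show that $E\alpha_h$ is bounded away from zero. For $h=0$ this follows from $E\alpha_0=R$. Hence $E\alpha_h^2$ is also bounded away from zero.

By Lemma~\ref{lem:weights} and Chebyshev's inequality, $n^{-1}\sum_i\widehat\alpha_i^k=E\alpha_h^k+o_p(1)$ for $k=1,2$. This proves the claim about $\widehat\cE$. Model \eqref{eq:model} gives
\[
(\widehat\tau-\tau)\sum_i\widehat\alpha_i=\sum_i\alpha_iY_i\varepsilon_i+\sum_i(\widehat\alpha_i-\alpha_i)Y_i\varepsilon_i+(\gamma-\widehat\gamma)^\top S_n .
\]
The third term is $o_p(\sqrt n)$ by Lemma~\ref{lem:weights} and Assumption~\ref{a:gamma}. The weights are functions of $(X_i,Y_i)_{i\le n}$. Given these data, the second term has mean zero and variance at most
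\[
\sigma^2\sum_i(\widehat\alpha_i-\alpha_i)^2+\sum_i|E(\varepsilon_i^2\mid X_i,Y_i)-\sigma^2|=o_p(n).
\]
The summands of the first term are independent and centered, with variance $\sigma^2E\alpha_h^2+o(1)$ and bounded fourth moments. Lyapunov's theorem gives \eqref{eq:linear}, and the power formula follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wald}]
Let $g=(-\gamma^\top,1)^\top$, so that $g^\top\bar X=\varepsilon$ under $H_0$. Since $E(\varepsilon\mid X,Y)=0$, all coordinates of $Hg$ except the last vanish. The last equals $g^\top Hg$, which is positive because $H$ is positive definite. Thus $\Theta$ is a positive multiple of $g$, and $\Theta^\top\bar X$ may be replaced by $\varepsilon$ in the representation of $W$.

By \eqref{eq:bregman} and \eqref{eq:excess}, $E\{w_h(Z^\top\beta')-\alpha_h\}^2\to0$. So $W$ has the leading term in \eqref{eq:linear}, and $W-U=o_p(1)$. Contiguity preserves this relation.
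\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}

\emph{Sufficiency.} Choose $\kappa\in[c_-,c_+]$, and put $F(t)=v(t)\{2-v(t)-\kappa t\}$. For $t\ne0$, the ratio $q=\{1-v(t)\}/t$ lies in $[0,\kappa]$, so
\[
F(t)-(1-\kappa t)=t^2q(\kappa-q)\ge0 .
\]
For $t>0$, the inequality $\kappa\le c_+$ also gives $F(t)\ge0$. As $F(0)=1$ and $\kappa\ge0$, it follows that $F(t)\ge(1-\kappa t)_+$ for all $t$.

Let $T=Z^\top\beta$, where $E\{v(T)Z\}=0$. Using $A^2/Q\ge2A-Q$ and $E\{v(T)T\}=0$,
\[
\cE\{v(T)\}\ge E\{2v(T)-v(T)^2\}=EF(T)\ge L_0(\kappa\beta)\ge R .
\]

\emph{Necessity.} Suppose that $c_->c_+$, and write $v_j=v(t_j)$. There are $t_1\ne0$ and $t_2>0$ with $v_2>0$ and
\[
(1-v_1)/t_1>(2-v_2)/t_2>0 .
\]
Give $T$ mass $M$ at $t_0=-t_1/M$, mass $1$ at $t_1$, and mass $m_M=t_1(v_0-v_1)/(t_2v_2)$ at $t_2$. As $M\to\infty$, we have $v_0\to1$ and $m_M\to m=t_1(1-v_1)/(t_2v_2)>0$. By construction, $E\{v(T)T\}=0$.

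The indicator of $\{t_0,t_1\}$ belongs to $\mathcal A$, so \eqref{eq:dual} gives $\Lambda(1-R)\le m_M$. On the other hand, $1-\cE\{v(T)\}=\operatorname{Var}\{v(T)\}/Ev(T)^2$, and both $Ev(T)$ and $Ev(T)^2$ tend to one. Keeping only the atoms $t_1$ and $t_2$ in the variance,
\begin{align*}
\liminf_{M\to\infty}\Lambda\big[R-\cE\{v(T)\}\big]&\ge(1-v_1)^2+m(1-v_2)^2-m\\
&=t_1(1-v_1)\Big(\frac{1-v_1}{t_1}-\frac{2-v_2}{t_2}\Big)>0 .
\end{align*}
Hence $\cE\{v(T)\}<R$ for large $M$. \qed

\subsection{Proof of Theorem~\ref{thm:kernel}}

If $\rho=1$, concavity of $\cK$ on $[0,1]$ gives
\begin{equation}\label{eq:concave}
\cK(u)\ge(1+u)/2\ge u,\qquad0\le u\le1 .
\end{equation}

\emph{Part (i).} By \eqref{eq:concave}, $\Delta_h(h)=0$. Lemma~\ref{lem:master} then gives $R\le E\alpha_h+hE\{\alpha_h(1-\alpha_h)\}$. Subtract this from $\cE_h\ge2E\alpha_h-E\alpha_h^2=E\alpha_h+E\{\alpha_h(1-\alpha_h)\}$.

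\emph{Part (iii).} Let $u>0$ and $0<t_1<t_2$. Write $\omega_0=w_h(-u)$, $\omega_1=w_h(t_1)$ and $\omega_2=w_h(t_2)$. Since $\rho=\infty$, we have $\omega_0>\omega_1>\omega_2>0$. Give $T$ the masses
\begin{equation}\label{eq:atoms}
1\ \text{ at }-u,\qquad\frac u{t_1}\ \text{ at }t_1,\qquad\frac{u(\omega_0-\omega_1)}{t_2\omega_2}\ \text{ at }t_2 .
\end{equation}
Then $E\{w_h(T)T\}=0$. The indicator of $\{-u,t_1\}$ belongs to $\mathcal A$, so $\Lambda R\ge1+u/t_1$. Moreover, $\Lambda E\alpha_h\le\omega_0+u\omega_1/t_1+u\omega_0/t_2$ and $\Lambda E\alpha_h^2\ge\omega_0^2$. Since $\omega_0\ge1/2$,
\begin{equation}\label{eq:ratio}
\frac{\cE_h}{R}\le\frac{(1+2u\omega_1/t_1+u/t_2)^2}{1+u/t_1}.
\end{equation}
For $u=t_2=t_1/\omega_1$, the right side is at most $16\omega_1$, which tends to zero as $t_1\to\infty$.

\emph{Part (ii).} By part (iii) we may assume that $\rho=1$, and by part (i) that $h>1$. Put $m=1/h$, $y=(1-t)/h$ and $v=w_h/w_h(0)$. Then $t=h(m-y)$ and $v(t)=\cK(y)/\cK(m)$.

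Suppose that $K(0)\le1$. Then $\cK$ is $1$-Lipschitz, so $c_-\le1/\{h\cK(m)\}$. The conditions $t>0$ and $v(t)>0$ mean that $-1<y<m$. For such $y$, \eqref{eq:concave} and the Lipschitz bound give
\[
2\cK(m)-\cK(y)\ge(1+m)-(1+y)=m-y .
\]
Hence $c_+\ge1/\{h\cK(m)\}\ge c_-$, and Theorem~\ref{thm:criterion} applies.

Suppose that $K(0)>1$. Letting $t\to0$ gives $hc_-\ge K(m)/\cK(m)$, which tends to $2K(0)>2$ as $h\to\infty$. Letting $t\uparrow1+h$ gives $hc_+\le2h/(1+h)<2$. So $c_->c_+$ for large $h$, and the proof of Theorem~\ref{thm:criterion} supplies a counterexample.

\emph{Part (iv).} Choose $t_1>0$ such that $\omega_1=w_h(t_1)$ is positive and as small as desired. Give $T$ mass $1$ at $t_1$ and mass $q=t_1\omega_1/\{uw_h(-u)\}$ at $-u$. Then $E\{w_h(T)T\}=0$. As $u\to\infty$, we have $q\to0$ and hence $\cE_h\to1$, while
\[
R\le E(1-T/t_1)_+\le q(1+u/t_1)\to\omega_1 .
\]
This proves part (iv). \qed

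\subsection{Proof of Theorem~\ref{thm:gauss}}

\emph{Lower bound.} Put $q=x/h$. If $hu>x\Phi(u)$, then $u>q/2$, and therefore $u>q\Phi(q/2)$. The bound $y\Phi(-y)\le\phi(y)$ gives $q^2\Phi(-q/2)\le4\sup_yy\phi(y)<1$. Hence $u^2>q^2-2q^2\Phi(-q/2)>q^2-2$, and
\[
hu\Phi(-u)\le h\phi(u)\le\frac{e}{\sqrt{2\pi}}\,he^{-q^2/2}\le1.1\,he^{-q^2/2}.
\]
This bounds $\Delta_h(x)$, and Lemma~\ref{lem:master} gives \eqref{eq:gauss}. Applying \eqref{eq:gauss} at $x_r=\max[1,h\{2\log(1/r)\}^{1/2}]$ shows that
\[
e(h,r)\ge(1-1.1h)\,\frac{4x_r}{(1+x_r)^2},
\]
which converges to the stated limit.

\emph{Upper bound.} If $T$ is symmetric, then $\beta=0$ minimizes every $L_h$ and $\cE_h=R=1$. So $e(h,r)\le1$, which settles the case $x\le1$.

For $x>1$, fix $x'\in(1,x)$ and $\delta\in(0,1)$. Use \eqref{eq:atoms} with $u=x'-1$, $t_1=1+\delta$ and $t_2=1+x'$. As $h\to0$, we have $\omega_1\to0$ and
\[
R\ge1/\Lambda\ge c\,\Phi(-x'/h)=\exp\big[-\{x'^2+o(1)\}/(2h^2)\big].
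\]
Thus $R>r$ eventually. By \eqref{eq:ratio},
\[
\limsup e(h,r)\le\frac{\{2x'/(1+x')\}^2}{1+(x'-1)/(1+\delta)} .
\]
Letting $\delta\downarrow0$ and $x'\uparrow x$ gives $4x/(1+x)^2$. \qed

\subsection{Proofs of Theorem~\ref{thm:uniform} and Corollary~\ref{cor:finite}}

\emph{The uniform kernel.} Put $s_h=(1+h)/(2h)$. Then $w_h(t)$ is the point of $[0,1]$ nearest to $s_h-t/(2h)$. So $\alpha_h$ maximizes $2a\{s_h-T_h/(2h)\}-a^2$ pointwise over $a\in[0,1]$. Since $E(aT_h)=0$ on $\mathcal A$,
\begin{equation}\label{eq:proj}
\alpha_h\ \text{ maximizes }\ 2s_hEa-Ea^2\ \text{ over }\mathcal A .
\end{equation}
Let $a=\alpha_{h'}$ with $0<h'<h$, or let $a$ be any maximizer of $Ea$ over $\mathcal A$. In both cases $Ea\ge E\alpha_h$. In the first case, this follows by adding the inequalities \eqref{eq:proj} for $h$ and $h'$, because $s_{h'}>s_h$.

Now \eqref{eq:proj} gives $Ea^2\ge E\alpha_h^2$, so $k=(E\alpha_h^2/Ea^2)^{1/2}\le1$ and $ka\in\mathcal A$. The weights $ka$ and $\alpha_h$ have the same second moment. By \eqref{eq:proj} again, $kEa\le E\alpha_h$, which is $\cE(a)\le\cE_h$.

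\emph{Kernels with $\rho=\infty$.} Theorem~\ref{thm:kernel}(iii) gives a regular law with $\cE_1<R$. Lemma~\ref{lem:master} gives $\cE_h\ge R-\Delta_h(1)$, and $\Delta_h(1)\le h\sup_uu\cK(-u)\to0$ as $h\to0$. Hence $\cE_h>\cE_1$ for small $h$.

\emph{Nonuniform kernels with $\rho=1$.} Here $K(1-)<1/2$. Choose $h_0<1$ with $K(1-)(1+h_0)/h_0<1$. For $1<t_1<t_2<1+h_0$, let $\iota$ be the value at $t=0$ of the line through the points $(t_j,w_{h_0}(t_j))$, $j=1,2$. As $t_1\uparrow1+h_0$, we have $\iota\to K(1-)(1+h_0)/h_0$. We can therefore fix $t_1$ and $t_2$ with $\iota<1$.

Give $T$ unit masses at $t_1$ and $t_2$, and mass $M$ at $t_0=-\sum_{j=1}^2t_jw_{h_0}(t_j)/M$. For $h$ near $h_0$, put $m=1/h>1$ and consider $\beta=(0,h\vartheta)^\top$ with $\vartheta>0$. The weight at $t_0$ is $1$, and the weight at $t_j$ is $a_j=\cK(m-\vartheta t_j)$. Equation \eqref{eq:balance} says that $t_1a_1+t_2a_2$ equals its value at $m=\vartheta=1/h_0$. By the implicit function theorem, it has a differentiable solution $\vartheta(m)$, which does not depend on $M$.

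Let a dot denote the derivative in $m$ at $1/h_0$, and put $K_j=K(m-\vartheta t_j)>0$. Then $\dot a_j=K_j(1-\dot\vartheta t_j)$ and $\sum_jt_j\dot a_j=0$. Consequently,
\[
D:=\sum_j\dot a_j=\sum_jK_j(1-\dot\vartheta t_j)^2>0,\qquad\sum_ja_j\dot a_j=\iota D,
\]
where $D>0$ because $t_1\ne t_2$. It follows that
\[
\frac{d}{dm}\log\cE_{1/m}=2D\Big(\frac1{M+a_1+a_2}-\frac{\iota}{M+a_1^2+a_2^2}\Big),
\]
which is positive for large $M$. So $\cE_h>\cE_{h_0}$ for some $h<h_0$. This proves Theorem~\ref{thm:uniform}.

\emph{The corollary.} With $\lambda=0$, equation \eqref{eq:kkt} gives $\sum_i\widehat\alpha_iZ_i=0$. Hence $\widehat\tau-\tau=\sum_i\widehat\alpha_iY_i\varepsilon_i/\sum_i\widehat\alpha_i$, which has the stated conditional distribution. Apply the argument for the uniform kernel to the uniform distribution on the $n$ observations. At $h=0$, the mean of the $\widehat\alpha_i$ equals the minimum empirical hinge risk, because $l_0(\widehat T_i)=\widehat\alpha_i(1-\widehat T_i)$. By \eqref{eq:dual}, these weights maximize the mean over $\mathcal A$, so that argument covers $h=0$ as well. \qed

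\end{document}
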